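# On the Burn-in of Stochastic Newton Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Newton methods scale each gradient by the inverse of a running average of Hessians, and their asymptotic rate does not depend on the condition number $\kappa$. This article determines how long that regime can take to arrive. With one parameter, polynomially many samples suffice. With two or more, the worst case is $e^{\Theta(\kappa)}$ samples, even for strongly convex risks whose Hessian has a Lipschitz constant polynomial in $\kappa$. The excess risk is always $O(n^{-2/\kappa})$, and it can decay as slowly as $n^{-(6+o(1))/\kappa}$ for exponentially many steps. The slow trajectories survive sampling noise and exist for every fixed ratio of learning rate to averaging rate. An application to the extended Kalman filter is also given.

**Keywords:** Stochastic Newton method, Hessian averaging, online learning, lower bounds, extended Kalman filter.

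## 1. Introduction

Since the 1950s, recursive learning has relied on gradient steps with gains of order $1/n$ [1]. These gains are fragile. If they are matched to the largest curvature of the risk, the error can decay as slowly as $n^{-1/\kappa}$ [2]. The classical remedy is to learn the gain by averaging the curvature observed along the trajectory [3–6]. This principle underlies second-order online learning [7] and, for generalised linear models, the online natural gradient and the static extended Kalman filter (EKF) [8].

The asymptotic theory of these methods is well developed, with consistency and efficiency established for many variants [9–12]. Finite-sample guarantees are more restricted. They use slowly decreasing gains [13], exact gradients with a line search [14], or a warm start [15]. The closest work is that of de Vilmarest and Wintenberger [16], whose bound on the convergence time of a truncated logistic EKF is exponential in the inverse curvature. It has remained unclear whether an exponential burn-in is a defect of the analysis, or whether learning the gain can fail to cure the slowness it was designed to remove.

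This article settles the question for smooth strongly convex risks. The cure succeeds in dimension one and fails in every higher dimension, where the worst-case exponent is identified to within a factor of $3+o(1)$. To the best of our knowledge, no superpolynomial lower bound has been published for this class.

Three ingredients have precedents. Counterexamples built from rotating and contracting orbits appear in the quasi-Newton literature [17]. Smooth convex functions with prescribed pathological trajectories are constructed in [18]. The passage from mean dynamics to random iterates is a lock-in argument [19].

***Nomenclature:***

| Symbol | Meaning |
|---|---|
| $e_i$, $I$ | coordinate vector, identity matrix |
| $\Vert\cdot\Vert$ | Euclidean or operator norm |
| $\preceq$ | positive semidefinite order |
| $\mathsf E$, $(\cdot)^{\mathsf T}$ | expectation, transpose |
| $c$, $C$ | positive constants that depend only on $\eta$ in (1) and may change between occurrences |

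### 1.1 Problem Formulation

A learner receives independent, identically distributed, twice continuously differentiable convex losses $f_1,f_2,\ldots$ on $\mathbb R^d$. The risk $F=\mathsf Ef_n$ has minimiser $x^\star$, and $\mathcal E(x)=F(x)-F(x^\star)$ is the excess risk. Sample gradients and Hessians are unbiased. The stochastic Newton recursion is

$$
\begin{aligned}
S_n&=(1-\beta_n)S_{n-1}+\beta_n\nabla^2f_n(x_{n-1}),\\
x_n&=x_{n-1}-\eta\beta_nS_n^{-1}\nabla f_n(x_{n-1}),
\end{aligned}\tag{1}
$$

with deterministic weights $\beta_n\in(0,1)$ and a fixed ratio $\eta>0$. Write $\tau_n=\sum_{j\le n}\beta_j$ and $\alpha=1+2\eta$. The *standard method* takes $\eta=1$ and

$$\beta_n=1/(n+m),\tag{2}$$

where $m\ge1$ is the weight of the initial matrix. Under (2), $\tau_n\le\ln(1+n/m)$ and $\sum_n\beta_n^2\le1/m$.

**Assumption 1:** $I\preceq\nabla^2f_n(x)\preceq\kappa I$ for all $x$, $I\preceq S_0\preceq\kappa I$, and $\nabla^2F$ is $L$-Lipschitz.

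**Assumption 2:** $\mathsf E\|\nabla f_n(x)-\nabla F(x)\|^2\le s^2$ for all $x$.

### 1.2 From Quadratic to General Risks

Two facts suggest a short burn-in. First, for quadratic losses the standard method computes the regularised empirical minimiser exactly. Second, along the Newton flow $\nabla^2F(x)\dot x=-\nabla F(x)$, the gradient decays as $e^{-\tau}$ for every $\kappa$. The mean dynamics of (1), in the time $\tau$, are

$$S\dot x=-\eta\nabla F(x),\qquad\dot S=\nabla^2F(x)-S.\tag{3}$$

For $\eta=1$, they differ from the Newton flow only in that the curvature lags behind.

**Remark 1:** Lower bounds for Newton's method can be obtained by prescribing misleading Hessians separately at each iterate [20]. Here consecutive iterates are $O(1/n)$ apart, so that device would make $L$ grow with the horizon. The difficulty is to obtain an exponential horizon with polynomial $L$, in the presence of noise.

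## 2. Worst-Case Performance and Stability

The following benchmark is obtained by a standard argument [2, 21]. It is the rate of gradient descent with the mismatched gain $\eta/(\kappa n)$.

**Theorem 1:** Let Assumptions 1 and 2 and (2) hold, with $\kappa\ge4\eta$ and $m\ge\eta(2+\eta)\kappa^2$. Then

$$\mathsf E\,\mathcal E(x_n)\le4\left(\mathcal E(x_0)+s^2/\kappa\right)(1+n/m)^{-2\eta/\kappa}.$$

*Proof of Theorem 1:* Given in SM-1 of the Supplementary Material.

### 2.1 The Case of a Single Parameter

**Theorem 2:** In the setting of Theorem 1, let $d=1$, $\eta=1$, and $V_0=8\kappa\mathcal E(x_0)+9s^2$. Then

$$\mathsf E|x_n-x^\star|\le\frac{\kappa\sqrt{V_0}\,(m+2\sqrt n)+\frac12LV_0\ln(1+n/m)}{n+m}.$$

*Proof of Theorem 2:* Given in SM-2.

Thus, in one dimension, learning the gain removes $\kappa$ from the exponent.

### 2.2 The Case of a Curved Valley

In a curved valley, the stiff directions stored in $S_n$ are normal to earlier parts of the valley, so they resist motion along the present tangent. This effect is best described in a moving frame.

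Given a matrix $K$ and $\sigma\ge0$, put

$$A=K-\sigma I,\qquad R_t=e^{tK},\qquad\Phi_t(v)=e^{tA}v+\int_0^te^{rA}e_1\,dr.$$

Points near the curve $t\mapsto\Phi_t(0)$ are written as $v=\Phi_\phi(y)$, with $y\perp e_1$. When $d=2$, $y$ is identified with its second coordinate.

A smooth function $G$ is called a *valley* if $G\circ\Phi_t-e^{-2\sigma t}G$ is constant for each $t$. Differentiation gives

$$e^{\sigma\phi}R_\phi^{\mathsf T}\nabla G(\Phi_\phi y)=\nabla G(y),\qquad R_\phi^{\mathsf T}\nabla^2G(\Phi_\phi y)R_\phi=\nabla^2G(y).\tag{4}$$

With $M=R_\phi^{\mathsf T}SR_\phi$, the dynamics (3) for the risk $G$ therefore become

$$
\begin{aligned}
M\big(\dot\phi\,(e_1+Ay)+\dot y\big)&=-\eta\nabla G(y),\\
\dot M&=\nabla^2G(y)-M+\dot\phi\,(K^{\mathsf T}M+MK).
\end{aligned}\tag{5}
$$

The first line determines $\dot\phi$ and $\dot y$, so (5) is autonomous in $z=(y,M)$. A positive definite $M_*$ gives a *steady state* $z_*=(0,M_*)$, with $\dot\phi=1$, if

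$$M_*e_1=-\eta\nabla G(0),\qquad M_*-K^{\mathsf T}M_*-M_*K=\nabla^2G(0).\tag{6}$$

The steady state is called *attracting* if all eigenvalues of the Jacobian of $\dot z$ at $z_*$ have negative real parts.

**Lemma 1:** Let $d=2$, $\sigma=0$, and $K=e_2e_1^{\mathsf T}$, so that $\phi=v_1$ and $y=v_2-v_1^2/2$. Let $G=-(\alpha/\eta)v_1+h(y)$, where either $h(y)=-y+\eta y^2/2$, or $\eta=1$ and $h(y)=e^{-y}$. Then

$$M_*=\begin{bmatrix}\alpha&\eta\\\eta&\eta\end{bmatrix}$$

gives an attracting steady state.

*Proof of Lemma 1:* Given in SM-3.

To treat random losses, define their derivatives in the moving frame by

$$\hat g=e^{\sigma\phi}R_\phi^{\mathsf T}\nabla f_n(\Phi_\phi y),\qquad\hat H=R_\phi^{\mathsf T}\nabla^2f_n(\Phi_\phi y)R_\phi.\tag{7}$$

**Lemma 2:** Let $K$, $M_*$, and the derivatives of $G$ near the origin depend continuously on $\sigma\in[0,\sigma_0]$, where $\sigma_0\ge0$. Suppose that (6) holds throughout and that the steady state is attracting at $\sigma=0$. There are $c_1,C_1>0$, with $c_1C_1\le1$, such that the following holds for all $\sigma\le c_1$, $0<\delta\le c_1$, $T>0$, $V\ge1$, and $N$.

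Assume that, whenever $\|y\|\le\delta$ and $-1\le\phi\le T+1$, the variables in (7) have second moments at most $V$ and means within $c_1\delta$ of $\nabla G(y)$ and $\nabla^2G(y)$. Let $v_n$ be the iterates of (1) from $v_0=0$ and $S_0=M_*$. Then, with probability at least $1-C_1V\delta^{-2}\sum_{n\le N}\beta_n^2$,

$$v_n=\Phi_{\phi_n}(y_n),\qquad\|y_n\|\le\delta,\qquad|\phi_n-\tau_n|\le1+C_1\delta\tau_n$$

for all $n\le N$ with $(1+C_1\delta)\tau_n\le T$.

*Proof of Lemma 2:* Given in SM-4.

Under (2), each unit of progress along the valley therefore multiplies the sample size by about $e$.

### 2.3 The Case of Two or More Parameters

A valley that is of order $\kappa$ such units long can be wound into a spiral inside a $\kappa$-conditioned convex function. This gives the main result.

**Theorem 3:** For every $\eta>0$ there is $C$ with the following property. Let $\kappa\ge2C$ and $\varepsilon\in(0,1)$, and consider either

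- (i) $d=2$ and $p=2(1+2\eta)/(\kappa-C)$, or
- (ii) $d=3$ and $p=C/\kappa$.

There are a smooth risk $F$ and a matrix $S_0$ with

$$I\preceq\nabla^2F\preceq\kappa I,\qquad I\preceq S_0\preceq\kappa I,\qquad L\le C\kappa^4/\sqrt\varepsilon,\qquad\mathcal E(0)=1,$$

where $S_0$ is a multiple of $I$ in case (ii), such that the following holds. Take any losses with mean $F$ that satisfy Assumptions 1 and 2, any weights $\beta_n$, and any $N$, and start at $x_0=0$. With probability at least

$$1-C\kappa^6(1+s^2/\varepsilon)\sum_{n\le N}\beta_n^2,$$

one has

$$\mathcal E(x_n)\ge\tfrac12e^{-p\tau_n}\quad\text{for all }n\le N\text{ with }e^{-p\tau_n}\ge\varepsilon.$$

*Proof of Theorem 3:* Given in SM-5 and SM-6.

**Remark 2:** Consider the standard method with $s\le1$ and $\mathcal E(x_0)=1$, and take $m=2C\kappa^6(1+1/\varepsilon)$, with $C\ge1$ from Theorem 3. Theorem 1 gives expected excess risk at most $\varepsilon$ once

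$$n\ge m\,(5/\varepsilon)^{\kappa/2}.$$

Theorem 3 gives an instance whose expected excess risk is at least $\varepsilon/4$ for all

$$n\le m\big(\varepsilon^{-(\kappa-C)/6}-1\big).$$

For fixed $\varepsilon$, both $m$ and $L$ are polynomial in $\kappa$, while the worst-case sample size is $e^{\Theta(\kappa)}$. Noiseless quadratic coordinates extend the lower bound to every $d\ge2$. In case (ii), rescaling the losses gives $mS_0=I$, the customary initialisation [9].

**Remark 3:** Theorem 3 also applies to weights $\beta_n=b/(n+m)$, which favour recent Hessians, and to small constant weights, which give exponential forgetting. In the time $\tau$, no fixed $\eta$ recovers the condition-free rate of the Newton flow.

**Remark 4:** The following leading-order calculation explains the constant for $\eta=1$; it is not used in the proof. Add to $\|x\|^2/2$ a narrow groove of stiffness $\kappa$ along the spiral $e^{(-\sigma+i\omega)\tau}$. At unit radius, the velocity has radial and angular components $(-\sigma,\omega)$. The normal seen $t$ time units earlier is about $(1,\sigma/\omega-\omega t)$. Averaging with weight $e^{-t}$, the equation $S\dot x=-x$ gives $\kappa\omega^2=1$ and $\sigma=3\omega^2$. The risk therefore decays at rate $6/\kappa$.

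## 3. An Example in Logistic Regression

The mechanism also occurs with a standard loss. Let $\pi(\ell)=1/(1+e^{-\ell})$. A sample consists of a regressor $u$, a known offset $o$, and a label $b\in\{0,1\}$ with conditional mean $\pi(u^{\mathsf T}x^\star+o)$. With $\ell_n=u_n^{\mathsf T}x_{n-1}+o_n$, the static EKF [16] is

$$P_n^{-1}=P_{n-1}^{-1}+\pi'(\ell_n)u_nu_n^{\mathsf T},\qquad x_n=x_{n-1}+P_nu_n\big(b_n-\pi(\ell_n)\big).$$

This is the standard method for the logarithmic loss, with $P_n^{-1}=(n+m)S_n$. Assumption 1 is not imposed in this section.

**Theorem 4:** There is $c>0$ such that, for every sufficiently large $T$, there is a two-parameter model with $\|u\|\le1$, $|o|\le3T^2$, $\|x^\star\|\le T^4$, and Fisher information at least $T^{-10}I$, with the following property. With probability at least $0.9$, the EKF started at $x_0=0$, $P_0=I$ satisfies $\mathcal E(x_n)\ge c$ for all $n\le e^{T/2}$.

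*Proof of Theorem 4:* Given in SM-7.

On the same model, projected and averaged gradient descent has expected excess risk $O(T^4/\sqrt n)$ [2].

## 4. Conclusion

The burn-in of stochastic Newton learning is polynomial in dimension one and, in the worst case, $e^{\Theta(\kappa)}$ in every higher dimension. The cause is an attracting motion in which outdated curvature obstructs progress along a bending valley. The lower bounds take $\eta$ fixed and the initial weight polynomially large, and they are consistent with polynomial guarantees for slowly decreasing gains [13, 21]. The sharp constant in the exponent of the standard method, which lies between 2 and 6, is not determined here.

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, 1951.

[2] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

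[3] J. H. Venter, "An extension of the Robbins–Monro procedure," *Ann. Math. Statist.*, 1967.

[4] V. Fabian, "On asymptotically efficient recursive estimation," *Ann. Statist.*, 1978.

[5] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*, MIT Press, 1983.

[6] J. C. Spall, "Adaptive stochastic approximation by the simultaneous perturbation method," *IEEE Trans. Autom. Control*, 2000.

[7] L. Bottou and Y. LeCun, "On-line learning for very large data sets," *Appl. Stoch. Models Bus. Ind.*, 2005.

[8] Y. Ollivier, "Online natural gradient as a Kalman filter," *Electron. J. Statist.*, 2018.

[9] B. Bercu, A. Godichon-Baggioni, and B. Portier, "An efficient stochastic Newton algorithm for parameter estimation in logistic regressions," *SIAM J. Control Optim.*, 2020.

[10] C. Boyer and A. Godichon-Baggioni, "On the asymptotic rate of convergence of stochastic Newton algorithms and their weighted averaged versions," *Comput. Optim. Appl.*, 2023.

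[11] R. Leluc and F. Portier, "Asymptotic analysis of conditioned stochastic gradient descent," *Trans. Mach. Learn. Res.*, 2023.

[12] B. Bercu, L. Fredes, and E. Gbaguidi, "An hybrid stochastic Newton algorithm for logistic regression," arXiv:2512.01790, 2025.

[13] A. Godichon-Baggioni and P. Tarrago, "Non asymptotic analysis of adaptive stochastic gradient algorithms and applications," preprint, 2023.

[14] S. Na, M. Dereziński, and M. W. Mahoney, "Hessian averaging in stochastic Newton methods achieves superlinear convergence," *Math. Program.*, 2023.

[15] J. Lee, J. Choi, D. Kim, and M. Chae, "Bayesian online learning in the one-pass regime: Frequentist validity and uncertainty quantification," arXiv:2604.27442, 2026.

[16] J. de Vilmarest and O. Wintenberger, "Stochastic online optimization using Kalman recursion," *J. Mach. Learn. Res.*, 2021.

[17] W. F. Mascarenhas, "The BFGS method with exact line searches fails for non-convex objective functions," *Math. Program.*, 2004.

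[18] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," *Math. Program.*, 2022.

[19] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge Univ. Press, 2008.

[20] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, 2010.

[21] F. Bach and E. Moulines, "Non-asymptotic analysis of stochastic approximation algorithms for machine learning," *NeurIPS*, 2011.

## Supplementary Material

Throughout, $\mathsf E_{n-1}$ denotes expectation given $f_1,\ldots,f_{n-1}$.

### SM-1: Proof of Theorem 1

Assumption 1 gives $I\preceq S_n\preceq\kappa I$ and $\|S_n^{-1}-S_{n-1}^{-1}\|\le\kappa\beta_n$. Put $g=\nabla F(x_{n-1})$ and $b=\eta(2+\eta)$. By smoothness,

$$\mathsf E_{n-1}\mathcal E(x_n)\le\mathcal E(x_{n-1})-\frac{\eta\beta_n}{\kappa}\|g\|^2+\frac{b\kappa\beta_n^2}{2}\big(\|g\|^2+s^2\big).$$

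Let $q=2\eta/\kappa\le1/2$. Since $2\mathcal E\le\|\nabla F\|^2\le2\kappa\mathcal E$,

$$\mathsf E\,\mathcal E(x_n)\le e^{-q\beta_n+b\kappa^2\beta_n^2}\,\mathsf E\,\mathcal E(x_{n-1})+\tfrac12b\kappa s^2\beta_n^2.$$

Now $b\kappa^2\sum_j\beta_j^2\le1$, and $\sum_j\beta_j^2e^{q\tau_j}\le m^{-1/2}\sum_j(j+m)^{-3/2}\le2/m$. Unrolling gives

$$\mathsf E\,\mathcal E(x_n)\le e^{1-q\tau_n}\big(\mathcal E(x_0)+s^2/\kappa\big).$$

The claim follows from $\tau_n\ge\ln(1+n/m)-\ln2$ and $e\sqrt2<4$. ∎

### SM-2: Proof of Theorem 2

Let $\Sigma_n=(n+m)S_n$ and $W_n=\Sigma_nF'(x_n)$. With derivatives evaluated at $x_{n-1}$, the recursion reads $\Sigma_n=\Sigma_{n-1}+f_n''$ and $x_n=x_{n-1}-f_n'/\Sigma_n$. Taylor's formula gives

$$W_n-W_{n-1}=\big(f_n''F'-F''f_n'\big)+r_n,\qquad|r_n|\le\frac{L(f_n')^2}{2(n+m)}.$$

By Theorem 1, $\mathsf E(F')^2\le\mathsf E(f_n')^2\le V_0$. The bracket is a martingale difference with second moment at most $4\kappa^2V_0$. Also $|W_0|\le m\kappa\sqrt{V_0}$. Hence

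$$\mathsf E|W_n|\le\kappa\sqrt{V_0}\,(m+2\sqrt n)+\tfrac12LV_0\ln(1+n/m).$$

Finally, $|x_n-x^\star|\le|F'(x_n)|\le|W_n|/(n+m)$. ∎

### SM-3: Proof of Lemma 1

In both cases $h'(0)=-1$ and $h''(0)=\eta$. Put $j=-h'''(0)$, so that either $j=0$ or $j=\eta=1$. At $v_1=0$,

$$\nabla G=(-\alpha/\eta,\,h')^{\mathsf T},\qquad\nabla^2G=\mathrm{diag}(-h',h'').$$

Substitution verifies (6). System (5) reads $M(\dot\phi,\dot y)^{\mathsf T}=(\alpha,-\eta h')^{\mathsf T}$, together with

$$
\begin{aligned}
\dot M_{11}&=-h'-M_{11}+2\dot\phi M_{12},\\
\dot M_{12}&=-M_{12}+\dot\phi M_{22},\\
\dot M_{22}&=h''-M_{22}.
\end{aligned}
$$

Let $(y,m_{11},m_{12},m_{22})$ be an eigenvector of the linearisation, with eigenvalue $\lambda\ne-1$. Let $w$ be the corresponding variation of $\dot\phi$. The algebraic equation gives

$$m_{11}=-\alpha w-\eta\lambda y,\qquad m_{12}=-\eta w-\eta(\lambda+\eta)y.$$

The differential equations give

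$$
\begin{aligned}
(\lambda+1)m_{11}&=-\eta y+2m_{12}+2\eta w,\\
(\lambda+1)m_{12}&=\eta w+m_{22},\\
(\lambda+1)m_{22}&=-jy.
\end{aligned}
$$

Thus $(w,y)\ne0$, and elimination yields

$$
\begin{aligned}
\alpha(\lambda+1)w+\eta(\lambda^2-\lambda-\alpha)y&=0,\\
(\lambda+2)w+\Big((\lambda+1)(\lambda+\eta)-\frac{j}{\eta(\lambda+1)}\Big)y&=0.
\end{aligned}
$$

The determinant must vanish, that is,

$$\lambda^3+2(1+\eta)\lambda^2+(1+6\eta)\lambda+\frac{\alpha(3\eta-j/\eta)}{1+\eta}=0.$$

All coefficients are positive. The last is below $6\eta$, and hence below $2(1+\eta)(1+6\eta)$. By the Routh–Hurwitz criterion for cubics, every root has negative real part. ∎

### SM-4: Proof of Lemma 2

In this proof, constants depend only on $\eta$ and the given family. Reducing $N$ if necessary, assume $(1+C_1\delta)\tau_N\le T$.

Let $J$ be the Jacobian at $z_*$. By Lyapunov's theorem and continuity, there is a fixed norm in which $I+\beta J$ has operator norm at most $1-c\beta$ for all $\beta,\sigma\le c$. If some $\beta_n>c$, the claim is vacuous for large $C_1$, so suppose otherwise.

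*One step.* Let $v_{n-1}=\Phi_\phi(y)$, $M=R_\phi^{\mathsf T}S_{n-1}R_\phi$, $z_{n-1}=(y,M)$, and $\xi_n=(\hat g,\hat H-M)$. From (1),

$$M^+:=R_\phi^{\mathsf T}S_nR_\phi=M+\beta_n(\hat H-M),\qquad v_n=\Phi_\phi\big(y-\eta\beta_n(M^+)^{-1}\hat g\big).$$

When $z_{n-1}-z_*$ and $\beta_n\xi_n$ are small, the inverse function theorem writes the last argument as $\Phi_t(y_n)$. Set $\phi_n=\phi+t$ and $M_n=R_t^{\mathsf T}M^+R_t$.

The pair $(t,z_n)$ is a smooth function of $(z_{n-1},\beta_n\xi_n)$, equal to $(0,z_{n-1})$ when $\beta_n\xi_n=0$. Therefore

$$(\phi_n-\phi_{n-1},\,z_n-z_{n-1})=\beta_n\Gamma(z_{n-1})\xi_n+O(\beta_n^2\|\xi_n\|^2)\tag{8}$$

for bounded linear maps $\Gamma(z)$. Expanding the step to first order shows that $\Gamma(z)$ sends $(\nabla G(y),\nabla^2G(y)-M)$ to the vector $(\dot\phi,\dot z)$ of (5).

*Noise.* Call $n$ *good* if $(\phi_n,z_n)$ is defined, $\|z_n-z_*\|\le\delta$, and $|\phi_n-\tau_n|\le1+C_1\delta\tau_n$. Index $0$ is good, and good indices have $\phi_n\in[-1,T+1]$. Replace $\xi_n$ and $\Gamma(z_{n-1})$ by zero unless $0,\ldots,n-1$ are all good.

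Let $c_2$ be a small constant and take $c_1\le c_2$. By the Markov and Doob inequalities, outside an event of probability $O\big(V(c_2\delta)^{-2}\sum_{n\le N}\beta_n^2\big)$,

$$\sum_{n\le N}\beta_n^2\|\xi_n\|^2\le(c_2\delta)^2,\qquad\max_{n\le N}\Big\|\sum_{i\le n}\beta_i\Gamma(z_{i-1})(\xi_i-\mathsf E_{i-1}\xi_i)\Big\|\le c_2\delta.$$

*Induction.* Suppose these bounds hold and $0,\ldots,n-1$ are good. Then (8) applies up to time $n$. Define

$$(\bar\phi_n,\bar z_n)=\sum_{i\le n}\beta_i\Gamma(z_{i-1})\mathsf E_{i-1}\xi_i.$$

For $i\le n$, the pair $(\bar\phi_i,\bar z_i)$ differs from $(\phi_i,z_i-z_*)$ by $O(c_2\delta)$. Using the hypothesis on the means, Taylor's formula, and $\delta\le c_2$,

$$\bar\phi_i-\bar\phi_{i-1}=\beta_i(1+O(\delta)),\qquad\bar z_i=(I+\beta_iJ)\bar z_{i-1}+O(\beta_ic_2\delta).$$

The contraction gives $\bar z_n=O(c_2\delta)$, uniformly in $n$. Choosing first $c_2$ small, then $C_1$ large, and finally $c_1\le\min(c_2,1/C_1)$ makes $n$ good. ∎

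### SM-5: Two Spiral Valleys

Both valleys have the following form. For a positive definite $Q$ with $R_t^{\mathsf T}QR_t=Q$, put

$$v^\star=-A^{-1}e_1,\qquad q(v)=\tfrac12(v-v^\star)^{\mathsf T}Q(v-v^\star),\qquad g_0=-Qv^\star,\qquad E_0=q(0).$$

Since $\Phi_t(v)-v^\star=e^{tA}(v-v^\star)$, one has $q\circ\Phi_t=e^{-2\sigma t}q$. Thus, for a symmetric $D$ with $De_1=0$,

$$G(v)=g_0^{\mathsf T}v+\tfrac12v^{\mathsf T}Qv+\tfrac12e^{-2\sigma\phi}y^{\mathsf T}Dy\tag{9}$$

is a valley, with $\nabla G(0)=g_0$ and $\nabla^2G(0)=Q+D$. Below, $\sigma>0$ is small and $\nu=k+\sigma^2$.

*Case (i).* Take $k=\sigma(\eta-\sigma)/\alpha$, which is equivalent to $\nu=\eta(\sigma-2k)$, and

$$K=\begin{bmatrix}0&-k\\1&0\end{bmatrix},\qquad Q=\begin{bmatrix}1&0\\0&k\end{bmatrix},\qquad M_*=\frac\eta\nu\begin{bmatrix}\sigma&k\\k&k(1+\sigma)\end{bmatrix}.$$

Then $K^{\mathsf T}Q+QK=0$, $v^\star=(\sigma,1)^{\mathsf T}/\nu$, $g_0=-(\sigma,k)^{\mathsf T}/\nu$, and $E_0=1/(2\nu)$. Multiplication gives $M_*e_1=-\eta g_0$ and

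$$M_*-K^{\mathsf T}M_*-M_*K=\mathrm{diag}\big(1,\ \eta k(1+\sigma+2k)/\nu\big).$$

Hence (6) holds with $D=\mathrm{diag}(0,D_{22})$, where

$$D_{22}=\eta k(1+\sigma+2k)/\nu-k=\eta+O(\sigma).$$

As $\sigma\to0$, the data converge to those of Lemma 1 with quadratic $h$.

*Case (ii).* For a constant $k>0$, fixed below, take

$$K=\begin{bmatrix}0&-k&0\\1&0&0\\0&k&0\end{bmatrix},\qquad a=\frac{1+\eta(2k-\sigma)/\nu}{\eta-\sigma},$$

and $v^{\mathsf T}Qv=v_1^2+kv_2^2+a\sigma(v_1+v_3)^2$. The maps $R_t$ preserve $v_1^2+kv_2^2$ and $v_1+v_3$, so they preserve $Q$ and are uniformly bounded. Here

$$g_0=-(\sigma/\nu+a,\ k/\nu,\ a)^{\mathsf T},\qquad E_0=\frac1{2\nu}+\frac a{2\sigma}.$$

Define a symmetric $M_*$ by

$$M_*e_1=-\eta g_0,\qquad M_*e_2=-\eta(I-K^{\mathsf T})g_0-Qe_1,\qquad(M_*)_{33}=1+\alpha^2/\eta.$$

The two prescriptions of $(M_*)_{12}$ are $\eta k/\nu$ and $\eta(\sigma-k)/\nu+a(\eta-\sigma)-1$. They agree by the choice of $a$. Put $D=M_*-K^{\mathsf T}M_*-M_*K-Q$. Since $Ke_1=e_2$, one has $De_1=0$, and (6) holds.

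Let $\sigma\to0$ and then $k\to0$. In the limit, $a=\alpha/\eta$ and $K=e_2e_1^{\mathsf T}$. With $\tilde v_2=v_2+av_3$,

$$v^{\mathsf T}M_*v=\alpha v_1^2+2\eta v_1\tilde v_2+\eta\tilde v_2^2+v_3^2,\qquad v^{\mathsf T}Dv=\eta\tilde v_2^2+v_3^2.$$

In the coordinates $(v_1,\tilde v_2,v_3)$, the matrix $K$ is unchanged and $G$ is the first valley of Lemma 1 plus $v_3^2/2$. The four additional variables have the closed linearisation

$$\dot m_{23}=-m_{23},\quad\dot m_{13}=-m_{13}+m_{23},\quad\dot m_{33}=-m_{33},\quad\dot y_3=-\eta y_3-m_{13}.$$

The Jacobian is therefore block triangular, and the steady state is attracting. By continuity, $k>0$ can be fixed so that, at $\sigma=0$, the steady state is attracting and $D$ is positive definite on $e_1^\perp$.

In both cases Lemma 2 applies. Moreover, for small $\sigma$,

$$c\sigma I\preceq Q\preceq CI,\quad0\preceq D\preceq CI,\quad cI\preceq M_*\preceq CI,\quad\|g_0\|\le C,\quad c\le\sigma E_0\le C.\tag{10}$$

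### SM-6: Proof of Theorem 3

Put $\delta=\sigma^2$ and $T=\ln(1/\varepsilon)/(2\sigma)$.

*The tube does not meet itself.* Let $r_0$ be a small constant. Suppose $\Phi_t(y)=y'$, with $y,y'\perp e_1$ of norm at most $r_0$. Then $e^{-2\sigma t}q(y)=q(y')$, and both values of $q$ equal $E_0+O(r_0)$. By (10), $|t|\le Cr_0$.

The first coordinate of $\Phi_t(y)$ is $\int_0^te_1^{\mathsf T}e^{rA}(e_1+Ay)\,dr$, whose integrand exceeds $1/2$ when $r_0$ is small. Hence $t=0$ and $y=y'$. Since $e_1+Ay$ is transversal to $e_1^\perp$, the pair $(\phi,y)$ gives smooth coordinates on the whole tube $\|y\|<r_0$. Their derivatives at $\phi=0$ are bounded uniformly in $\sigma$.

*A narrow groove.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $(-1,1)$. Define $\gamma$ by $\gamma(0)=\gamma'(0)=0$ and $\gamma''(t)=\chi_0(t/(2\delta))$, so that $|\gamma'|\le2\delta$. For orthonormal eigenvectors $u_i$ of $D$ on $e_1^\perp$, with eigenvalues $d_i$, set

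$$\psi(y)=\chi_0(\|y\|/r_0)\sum_id_i\,\gamma(u_i^{\mathsf T}y).$$

Then $\psi(y)=\frac12y^{\mathsf T}Dy$ for $\|y\|\le\delta$, and

$$|\psi|+\|\nabla\psi\|\le C\delta,\qquad-C\delta I\preceq\nabla^2\psi\preceq D+C\delta I,\qquad\|\nabla^3\psi\|\le C/\delta.$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,T+1]$, and supported in $(-2,T+2)$, with its first three derivatives bounded by $C$. Define

$$\tilde G=q+\chi(\phi)e^{-2\sigma\phi}\psi(y)$$

in the tube, and $\tilde G=q$ elsewhere. This function is smooth and equals $q$ near $v^\star$. It equals $G+E_0$ wherever $\|y\|\le\delta$ and $-1\le\phi\le T+1$.

*Conditioning.* Let $Y$ be the derivative of the coordinate map $v\mapsto y$ at the point with coordinates $(0,y)$. Every term in the Hessian of the perturbation, other than the one containing $\nabla^2\psi$, has a factor $\psi$ or $\nabla\psi$. Thus

$$Q-C\delta I\preceq R_\phi^{\mathsf T}\nabla^2\tilde G(\Phi_\phi y)R_\phi\preceq Q+Y^{\mathsf T}DY+C\delta I.\tag{11}$$

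In case (i), the gradient of the coordinate $y$ is $(\sigma y/(1-ky),\,1)^{\mathsf T}$. Hence

$$Y^{\mathsf T}DY\preceq D_{22}(1/k+C\sigma^2)Q\preceq(\alpha/\sigma+C)Q.$$

Since $\delta I\preceq C\sigma Q$, the matrix $B=(1-C\sigma)Q$ satisfies $B\preceq\nabla^2\tilde G\preceq(\alpha/\sigma+C')B$ for a constant $C'$. Choose $\sigma=\alpha/(\kappa-C')$. The same bounds hold for $M_*$, because $R_t$ preserves $B$ and (6) gives

$$M_*=\int_0^\infty e^{-t}R_t^{\mathsf T}\nabla^2G(0)R_t\,dt.$$

In case (ii), (10), (11), and the boundedness of $R_t$ give $c\sigma I\preceq\nabla^2\tilde G\preceq CI$. Choose $B=c'\sigma M_*$ and $\sigma=C'/\kappa$, with $c'$ small and then $C'$ large.

In both cases,

$$B\preceq\nabla^2\tilde G\preceq\kappa B,\qquad B\preceq M_*\preceq\kappa B,\qquad c\sigma I\preceq R_t^{\mathsf T}BR_t\preceq CI.\tag{12}$$

*Normalisation.* Set

$$x=E_0^{-1/2}B^{1/2}v,\qquad F(x)=\tilde G(v)/E_0,\qquad S_0=B^{-1/2}M_*B^{-1/2}.$$

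By (12), $\nabla^2F$ and $S_0$ lie between $I$ and $\kappa I$. Also $\mathcal E(0)=1$, and $S_0$ is a multiple of $I$ in case (ii).

For fixed $\phi$, the third derivative of $e^{2\sigma\phi}\tilde G\circ\Phi_\phi$ at $y$ is $O(1/\delta)$. The linear part of $x\mapsto\Phi_{-\phi}(v)$ has norm at most $Ce^{\sigma\phi}/\sigma$. Consequently,

$$L\le CE_0^{-1}\delta^{-1}\sigma^{-3}e^{\sigma(T+2)}\le C\kappa^4/\sqrt\varepsilon.$$

*The random iterates.* In the coordinates $v$, recursion (1) is the same recursion for the losses $E_0f_n(x(v))$, started at $(0,M_*)$. By (4), the variables (7) for these losses have exactly the means required by Lemma 2. By (10) and (12), $\hat g$ has variance at most $C\kappa s^2/\varepsilon$ and $\|\hat H\|\le C\kappa$.

Lemma 2 therefore applies with $V=C\kappa^2(1+s^2/\varepsilon)$. Since $\delta^{-2}\le C\kappa^4$, it gives the stated probability. On its event, whenever $n\le N$ and $(1+C_1\delta)\tau_n\le T$,

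$$\mathcal E(x_n)\ge e^{-2\sigma\phi_n}q(y_n)/E_0\ge\tfrac12e^{-2\sigma(1+C_1\delta)\tau_n}.$$

For a sufficiently large constant in the theorem, $2\sigma(1+C_1\sigma^2)\le p$. Then $e^{-p\tau_n}\ge\varepsilon$ implies $(1+C_1\delta)\tau_n\le T$, and the claim follows. ∎

### SM-7: Proof of Theorem 4

Use the second valley of Lemma 1, $G=-3v_1+e^{-y}$. It has $\nabla G(y)=(-3,-e^{-y})^{\mathsf T}$ and $\nabla^2G(y)=e^{-y}I$. Take $\delta=c_1$ in Lemma 2.

For a large constant $h_0$, put $\rho=\sqrt{2\pi}\,e^{-h_0}/(6T)$. Let the true parameter be $v^\star=(2T,3T^2)^{\mathsf T}$. Draw samples of three types, with $t$ uniform on $[-T,2T]$:

| Type | Probability | Regressor $u$ | Offset $o$ |
|---|---|---|---|
| 1 | $1/2$ | $(-t,1)^{\mathsf T}$ | $h_0+t^2/2$ |
| 2 | $6\rho$ | $(1,0)^{\mathsf T}$ | $-2T$ |
| 3 | $1/2-6\rho$ | $(0,T^{-3})^{\mathsf T}$ | $0$ |

Consider $v=(\phi,\phi^2/2+y)^{\mathsf T}$, with $|y|\le\delta$ and $-1\le\phi\le T+1$. Terms $o(1)$ below are uniform on this set as $T\to\infty$, with $h_0$ fixed.

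For type 1, $R_\phi^{\mathsf T}u=(\phi-t,1)^{\mathsf T}$. The current logit is $\ell=h_0+y+(t-\phi)^2/2$, and the true logit is at least $T^2$. Both $1-\pi(\ell)$ and $\pi'(\ell)$ equal $e^{-\ell}(1+O(e^{-h_0}))$. By Gaussian integration, this type contributes $\rho(0,-e^{-y})^{\mathsf T}$ to $\mathsf E\hat g$ and $\rho e^{-y}I$ to $\mathsf E\hat H$, with errors $\rho(O(e^{-h_0})+o(1))$.

For type 2, $R_\phi^{\mathsf T}u=e_1$, the true logit is zero, and the current logit is at most $1-T$. Its contributions are $-3\rho e_1+o(\rho)$ and $o(\rho)$. Type 3 contributes $O(T^{-2})=o(\rho)$ to both means.

Fix $h_0$ large and then take $T$ large. The losses divided by $\rho$ satisfy Lemma 2 with $V=CT^4$. Choose $m=10C_1V\delta^{-2}$, which corresponds to $P_0=(m\rho M_*)^{-1}$. Since $C_1\delta\le1$, with probability at least $0.9$ one has $\phi_n\le T+1$ whenever $2\tau_n\le T$, and hence for all $n\le e^{T/2}$.

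Each type contributes a nonnegative Kullback–Leibler divergence to the excess risk. Type 2 alone contributes

$$6\rho\ln\cosh\big((2T-\phi_n)/2\big)\ge2\rho T=\sqrt{2\pi}\,e^{-h_0}/3.$$

Types 2 and 3 make the Fisher information at least $cT^{-6}I$, and the eigenvalues of $P_0$ are $\Theta(T^{-3})$. Finally, replace $u$ by $P_0^{1/2}u$ and $v$ by $x=P_0^{-1/2}v$. This preserves all predictions and makes the initial covariance $I$. The regressors now have norm $O(T^{-1/2})$, the true parameter has norm $O(T^{7/2})$, and the Fisher information is at least $cT^{-9}I$. The stated bounds follow for large $T$. ∎
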